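# HOW FAST CAN WE CHOOSE AN INVARIANCE?

Claude

*Autonomous unpublished manuscript*

# TIGHT CONDITIONAL LOWER BOUNDS FOR CAUSAL MINIMAX LEARNING

## ABSTRACT

Causal minimax learning guards against dataset shift by selecting the subset of stable variables with the smallest worst-case risk. Liu et al. (2023) keep all stable variables when a graphical condition holds, and otherwise compare one subset from each of $N_G$ equivalence classes. This leaves a question: *on which graphs can a better algorithm avoid that search?* We show that on every graph where the condition fails, the worst-case risks of at least half of the classes can be prescribed freely, up to a common shift and scale. Our models have mechanisms given by circuits and variables that are bit strings of polynomial length. Consequently, under the randomized Strong Exponential Time Hypothesis, selection in such models cannot be done in $N_G^{1-\varepsilon}$ times polynomial time, even if exact risk evaluations are free. This holds for every efficiently constructible family of these graphs on which $N_G$ grows superpolynomially and without large gaps. Binary mutable variables suffice for exact selection. With longer mutable variables, the bound also covers exponential approximation factors and faithful training distributions. Finally, we prove $C_G\le N_G\le C_G^5$, where $C_G$ counts the connected sets containing the target in the skeleton of the stable graph.

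## 1 INTRODUCTION

A predictor can fail after deployment because some of the mechanisms that generate its inputs have changed. When the *mutable* mechanisms are known, graph surgery (Subbaswamy et al., 2019) removes them by intervention. This gives one predictor for each subset of the remaining *stable* variables. These predictors are not equally robust, and the one that uses every stable variable need not be the best.

Liu et al. (2023) find the best subset in two steps. They first test a graphical condition under which the whole stable set is optimal. If the test fails, they group subsets into $N_G$ classes by $d$-separation and evaluate the worst-case risk once per class. Depending on the graph, $N_G$ may be linear, exponential, or in between. For expensive graphs, they propose a sparse surrogate.

This search treats the risks of different classes as unrelated numbers. Yet all of them come from the same local mechanisms, so one might expect a method that inspects those mechanisms to do better, at least on graphs that are nearly trees. NP-hardness on specially chosen graphs would not exclude this. We therefore ask: *on which graphs can the search over equivalence classes be beaten?*

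We answer this for models whose mechanisms are circuits acting on bit strings. Any graph that fails the condition can encode any satisfiability problem on at most $\log_2N_G-3$ variables. The reduction adds no vertex or edge, and the risk of each individual subset remains easy to compute.

**Contributions.**

1. On every graph that fails the condition, we construct models with an exact, prescribed risk on at least $N_G/2$ classes, up to shift and scale (Thm. 3.2). The construction takes polynomial time even when $N_G$ is exponential.

2. Under randomized SETH, we show that the exponent $1$ in the cost $N_G$ is optimal on every regular family of such graphs (Def. 3.5, Thm. 3.6). This holds for exact selection with binary mutable variables, and for exponential-factor approximation with mutable variables of polynomial length.

3. We bound $N_G$ on both sides by the number of connected sets containing the target. The two counts coincide on every orientation of a forest (Thm. 3.7).

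## 2 PRELIMINARIES AND BACKGROUND

**Problem Setup & Notations.** Let $G$ be a DAG with $d$ vertices: a real target $Y$, a stable set $S$ of size $n$, and a mutable set $M$. The *stable graph* $G_S$ is the subgraph induced on $S\cup\{Y\}$. Logarithms have base 2, and $[k]:=\{1,\dots,k\}$.

A *model* fixes a finite range for each variable and the mechanisms of $Y$ and $\mathbf X_S$. An *environment* $e$ supplies an arbitrary mechanism $p^e(x_i|pa(x_i))$ for each $i\in M$. For $T\subseteq S$, put

$$f_T(\boldsymbol x):=\mathbb E[Y|\boldsymbol x_T,do(\boldsymbol x_M)],\qquad R(T):=\max_e\ \mathbb E_{P^e}\big[(Y-f_T(\mathbf X))^2\big]. \tag{1}$$

Since $p^e(\boldsymbol x,y)\le p(\boldsymbol x_S,y|do(\boldsymbol x_M))$, the predictor is defined wherever it is needed. *Selection* is the problem of minimizing $R(T)$ over $T\subseteq S$.

**Search over Equivalence Classes.** Call $G$ *non-degenerate* if some stable child $Z$ of $Y$ is a descendant of a mutable child of $Y$. This is exactly the failure of the condition in Thm. 3.1 of Liu et al. (2023). On all other graphs, that theorem shows that $S$ is optimal.

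Following their Def. 3.5, write $T\sim_GT'$ if some $Q\subseteq T\cap T'$ $d$-separates $Y$ from $(T\cup T')\setminus Q$ in $G_S$. Equivalent subsets have the same predictor, and $N_G$ is the number of classes.

**Open Walks.** A walk may repeat vertices and edges. An interior occurrence of a vertex is a *collider* if both adjacent edges of the walk point into it. A walk is *$T$-open* if each interior occurrence is a collider exactly when its vertex belongs to $T$. Two distinct vertices outside $T$ are $d$-connected given $T$ if and only if a $T$-open walk joins them (Shachter, 1998; Koster, 2002).

**Computational Model.** A *succinct model* gives the mechanisms of $Y$ and $\mathbf X_S$ as Boolean circuits. Each circuit reads the parents and independent noise that is uniform on finite integer ranges. Values are bit strings, and $Y$ is a binary fraction.

An algorithm receives $G$, the ranges, the circuits, and an oracle that returns $R(T)$ exactly at unit cost. Thus causal discovery, estimation and the inner maximization are all free. Full probability tables would be unsuitable here, since one table can already be as long as $N_G$.

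**Assumption 2.1** (Randomized SETH; Impagliazzo & Paturi, 2001; Calabro et al., 2009). For every $\delta>0$ there is a $q$ such that no bounded-error algorithm decides satisfiability of $q$-CNF formulas on $m$ variables in time $O(2^{(1-\delta)m})$.

Only Thm. 3.6 and its consequences use this assumption.

## 3 METHODOLOGY

Sec. 3.1 constructs models with prescribed risks. Sec. 3.2 turns them into lower bounds, and Sec. 3.3 relates $N_G$ to the skeleton. Proofs are in the appendix.

### 3.1 PRESCRIBING THE WORST-CASE RISKS

We first choose a representative of each class.

---

**Algorithm 1** Exploration of a subset $T\subseteq S$.

1. Set $D=\varnothing$ and $i=1$.
2. **While** a $T$-open walk in $G_S$ with interior in $D$ joins $Y$ to a vertex of $S\setminus D$:
   - Let $v_i$ be the first such vertex in a fixed order.
   - Let $\omega_i$ be the lexicographically first shortest such walk to $v_i$.
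   - Add $v_i$ to $D$ and increase $i$.
3. **Return** $D(T):=D$ and $\beta(T):=T\cap D$.

---

We call the sets $\beta(T)$ *bases*. In a non-degenerate graph, fix $Z$ as in Sec. 2, and let $\Delta$ consist of $Z$ and its descendants in $G_S$. A subset is *informed* if it meets $\Delta$.

**Lemma 3.1** (Bases). *We have $T\sim_GT'$ if and only if $\beta(T)=\beta(T')$. The map $\beta$ is computable in polynomial time, and the bases can be listed with polynomial delay. If $G$ is non-degenerate, then $T$ is informed if and only if $\beta(T)$ is, and at least $N_G/2$ bases are informed.*

In particular, $N_G$ oracle calls with polynomial overhead solve selection, as in Liu et al. (2023). Our main construction shows that the informed classes can be ranked in any way.

**Theorem 3.2** (Prescribed Risks). *Let $G$ be non-degenerate and $k\ge2$. Let $\varphi$ be a circuit mapping subsets of $S$ to binary fractions in $[0,1]$. In time polynomial in $d$, $\log k$ and $|\varphi|$, one can construct a succinct model on $G$, with every mutable variable ranging over $[k]$, such that*

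$$R(T)=\begin{cases}\rho+\gamma\,\varphi(\beta(T)),&T\text{ informed},\\ \rho+1,&\text{otherwise},\end{cases}\qquad \gamma:=\frac{(k-1)^2}{4(k+1)^2}\,2^{-n(n+1)}. \tag{2}$$

*The number $\rho\in(0,1/k]$ is rational, does not depend on $\varphi$, and is computable in polynomial time.*

**Example 1.** The construction relies on a signal that is harmful to observe. Let $J$ be uniform on $\{0,\dots,k\}$, and consider predicting $I:=\mathbb 1\{J=0\}$. A mutable $B\in[k]$ may depend on $J$. Without information, the risk is $k/(k+1)^2$. Given the *alarm* $\alpha:=\mathbb 1\{J\in\{0,B\}\}$, graph surgery predicts $\alpha/2$. The environment that sets $B=J$ whenever $J\ne0$ then raises the risk to $1/4$. Given $I$ itself, the risk is zero.

To penalize a single class, we encrypt the alarm with keys that this class can recover. Any other class that decrypts it also learns $I$, with a probability chosen to cancel the penalty exactly. One difficulty is that the vertices need not have a common ancestor that could tell them which class is targeted. Each vertex therefore guesses the class, and we arrange that wrong guesses never penalize a wrong class.

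The construction can also be made faithful.

**Proposition 3.3** (Faithfulness). *If each mutable variable has $\mathrm{poly}(d)$ additional bits, Thm. 3.2 holds for a model that admits environments whose distributions are faithful to $G$.*

### 3.2 LOWER BOUNDS FOR SELECTION

The next result is unconditional and applies to each graph separately. A subset $T$ is *$2^s$-optimal* if $R(T)\le2^s\min_{T'}R(T')$.

**Theorem 3.4** (Reduction on Every Graph). *Let $G$ be non-degenerate, and let $F$ be a Boolean circuit with $m\le\log N_G-3$ inputs. In randomized polynomial time, one can construct a succinct model on $G$ with binary mutable variables such that:*

*i) $R(T)$ is exactly computable in polynomial time for every $T$;*

*ii) if $F$ is satisfiable, then with probability at least $3/4$ every optimal subset can be decoded in polynomial time into a satisfying assignment.*

*For any integer $s\ge1$, part ii) extends to every $2^s$-optimal subset if mutable variables have $n(n+1)+s+6$ bits. The running times are then also polynomial in $s$.*

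To compare with assumption 2.1, we need graphs that can be constructed at all scales.

**Definition 3.5** (Regular Family). A sequence $(G_t)$ of non-degenerate graphs is *regular* if $G_t$ can be constructed in time $\mathrm{poly}(t)$, and

$$\frac{\log N_{G_t}}{\log t}\to\infty,\qquad \log N_{G_{t+1}}=O(\log N_{G_t}).$$

Superpolynomial growth excludes families on which the search is already efficient. No further restriction is placed on the shape of the graphs.

**Theorem 3.6** (Optimality of the Search). *Suppose assumption 2.1 holds. Fix a regular family and $\varepsilon>0$. No bounded-error algorithm with a risk oracle solves selection for all succinct models on this family in time*

$$N_G^{\,1-\varepsilon}\cdot(\text{input length})^{O(1)},$$

*even if all mutable variables are binary. If mutable variables may have $\mathrm{poly}(d)$ bits, the same holds for finding a $2^{d^c}$-optimal subset, for every fixed integer $c\ge1$, and even for models that admit faithful environments.*

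**Example 2.** Start with $Y\to W\to Z\leftarrow Y$, where $W$ is the only mutable variable. Attach to $Y$ a total of $\lceil\log t\rceil$ stable chains of $t$ vertices each, oriented arbitrarily. By Thm. 3.7 below, $N_G=2(t+1)^{\lceil\log t\rceil}$. The skeleton has just one cycle. Nevertheless, under assumption 2.1, the quasi-polynomial cost $t^{(1+o(1))\log t}$ cannot be reduced to $t^{(1-\varepsilon)\log t}$.

Under the same assumption, no polynomial-time surrogate, sparse or otherwise, has even a $2^{d^c}$ approximation guarantee for all succinct models on a regular family. Such a guarantee needs assumptions on the mechanisms.

### 3.3 COMPLEXITY ANALYSIS

Let $C_G$ be the number of vertex sets that contain $Y$ and induce a connected subgraph in the skeleton of $G_S$. Let $b$ be the number of vertices other than $Y$ that have degree at least three in $Y$'s component of that skeleton.

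**Theorem 3.7** (Skeleton Bounds). *For every DAG $G$,*

$$C_G\le N_G\le2^bC_G\le C_G^5.$$

*If the skeleton of $G_S$ is a forest, then $N_G=C_G$.*

Thus $N_G$ is polynomially bounded exactly when $C_G$ is, and Thm. 3.6 remains true with $C_G$ in its time bound.

**Example 3.** Equality can fail outside forests. For the stable graph with edges $Y\to X_1$, $Y\to X_2$, $X_1\to X_2$ and $X_3\to X_1$, we have $C_G=6$ and $N_G=7$.

## 4 CONCLUSION

For succinct models, the search of Liu et al. (2023) has the optimal exponent on every regular family, unless randomized SETH fails. Free risk evaluation and full knowledge of the mechanisms do not change this.

Our results have two limits. They use stable variables of polynomial length, and we do not know whether exponent $1$ remains optimal on every regular family when all ranges are bounded. They also concern the subset predictors in Eq. 1, and do not show that robust predictors outside this family are hard to find.

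## APPENDIX

## A RELATED WORKS

**Causal minimax learning.** The selection problem, the graphical condition and the classes come from Subbaswamy et al. (2019) and Liu et al. (2023). The latter also show that a stable variable can increase the worst-case risk, which is the effect used in Example 1. Their conference version characterizes polynomial growth of $N_G$ through chains and vertices of degree above two. Thm. 3.7 is a quantitative counterpart of that analysis, which, as we recall, also uses spanning trees with many leaves. Kühne et al. (2026) give sufficient conditions for the stable blanket to be worst-case optimal. **In contrast**, we bound the cost of all selection algorithms when the graphical condition fails.

**Lower bounds for subset search.** Cover & Van Campenhout (1977) show that the Bayes errors of feature subsets can follow any ordering compatible with inclusion. Thm. 3.2 is in that spirit, but respects a given graph, has no monotonicity constraint, and is efficient. Gu et al. (2025) prove that detecting a non-trivial invariant predictor is NP-hard, even in linear models. In our problem, every candidate is already stable. Lower bounds for each given structure are known for the number of tests in causal discovery (Franquesa Monés et al., 2026). Asking whether a structural parameter can be beaten on any family of graphs follows Marx (2010).

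**Tools.** Alg. 1 is a form of Bayes-Ball (Shachter, 1998). Representing equivalent sets by a minimal separating subset appears in Pearl & Paz (2010). Creating dependence along an open path is standard in completeness proofs for $d$-separation (e.g., Meek, 1995). We also use additive secret sharing (Benaloh & Leichter, 1988) and affine hashing as in Valiant & Vazirani (1986).

## B APPENDIX FOR SEC. 3.1: PRESCRIBING THE WORST-CASE RISKS

### B.1 PROOF FOR LEMMA 3.1: BASES

*Proof.* Step $i$ of Alg. 1 depends on $T$ only through $T\cap\{v_1,\dots,v_{i-1}\}$. The algorithm is therefore a binary decision tree of depth at most $n$ that asks whether $v_i\in T$. The sets $T$ and $\beta(T)$ reach the same leaf. Hence leaves correspond to bases, and for a basis $A$,

$$\beta(T)=A\iff T\cap D(A)=A. \tag{3}$$

Open walks can be found by breadth-first search, recording the current vertex and whether the last edge points into it. Shortest ones visit each vertex at most twice. This gives polynomial time, and a depth-first traversal of the decision tree lists the bases.

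We next note that $D(T)$ is the set of all vertices of $S$ reached from $Y$ by a $T$-open walk. Indeed, take the part of such a walk after its last visit to $Y$. If it had a vertex outside $D(T)$, the first one would allow the loop to continue.

**Equivalence.** If $\beta(T)=\beta(T')=A$, then $A$ $d$-separates $Y$ from $S\setminus D(A)$. By Eq. 3, this set contains $(T\cup T')\setminus A$, so $T\sim_GT'$. Conversely, let $Q$ witness $T\sim_GT'$. No vertex of $(T\cup T')\setminus Q$ lies in $D(Q)$. Thus $T$, $T'$ and $Q$ agree on $D(Q)$ and reach the same leaf.

**Informed sets.** If $T$ is informed, take a directed path $Y\to Z\to\cdots$ that meets $T$, and stop at its first vertex in $T$. This path is open, so $\beta(T)$ is informed. The converse follows from $\beta(T)\subseteq T$.

Let $A$ be an uninformed basis. An $A$-open walk from $Y$ can enter $\Delta$ only along an arrow. It has no collider there, so it must keep following arrows and never leaves $\Delta$. The open walks from $Y$ to members of $A$ therefore avoid $\Delta$, and remain open given $A\cup\{Z\}$. Since $Z$ is adjacent to $Y$, the set $A\cup\{Z\}$ is a basis. This maps uninformed bases injectively to informed ones. $\square$

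### B.2 CONSTRUCTION FOR THM. 3.2

**Tests.** Let $A$ be a basis, and let $(v_i,\omega_i)$ be the pairs produced by Alg. 1 on $A$. Call $i$ *positive* if $v_i\in A$, and *negative* otherwise.

Cut $\omega_i$ at its collider occurrences into segments numbered $0,\dots,r_i$, starting from $Y$. A segment has no interior collider. It therefore has a unique *top*, a position from which arrows lead to both ends. The top may be an endpoint of the walk, but is never a collider occurrence. Let $\mathrm{Top}(A)\subseteq S$ be the set of vertices other than $Y$ that occur as tops in these walks.

**Guesses and pads.** Each $u\in S\cup\{Y\}$ independently draws a uniform *guess* $g_u\subseteq S$. If $g_u$ is a basis $A$, then for each segment $(i,j)$ of $A$ with top $u$, it draws a fresh uniform *pad*

$$P_{A,i,j}\in\mathbb F_2^{\,n+1}.$$

A pad *exists* if it has been drawn. Vertices store items by two rules.

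- An existing pad is stored at its top and copied along the arrows to every position of its segment that is not a collider occurrence. This includes $Y$ for the first segment and $v_i$ for the last.
- The collider between segments $j-1$ and $j$ stores $P_{A,i,j-1}+P_{A,i,j}$ if both pads exist. If only $P_{A,i,j-1}$ exists and $i$ is negative, it stores that pad. Otherwise it stores nothing.

Each item has a label giving $A$, $i$, its position in $\omega_i$, and the indices of the pads it sums. Different occurrences of one vertex store separate items, sorted by label.

A vertex can apply these rules whatever its own guess, because it can recompute the walks from its parents' labels. There are at most $n+1$ distinct guesses, each with at most $n$ walks of length $O(n)$. Hence the rules have polynomial-size circuits.

**The target.** Vertex $Y$ also draws independent uniform $J\in\{0,\dots,k\}$ and $\xi\in\{-1,1\}$. Put $I:=\mathbb 1\{J=0\}$. The *record* $r\in\mathbb F_2^L$ encodes $g_Y$, $J$, $\xi$ and the items of $Y$, padded to a fixed polynomial length $L$.

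Draw independent uniform *masks* $\mu_1,\mu_2\in\mathbb F_2^L$. Write the bits of $(\mu_1,\mu_2,r+\mu_1+\mu_2)$ as signs $\sigma_1,\dots,\sigma_{3L}$. With $\delta$ the largest power of two not exceeding $1/(2k)$, set

$$Y:=I+\xi+\eta,\qquad \eta:=\delta\sum_{j=1}^{3L}2^{-j}\sigma_j.$$

Since $|\eta|<1/4$, a child of $Y$ can recover $\eta$ by rounding, and then recover the record. Stable children use only the record. Given the record, the signs are fair and pairwise independent, so

$$\mathbb E[\eta|r]=0,\qquad \mathbb E[\eta^2|r]=\nu:=\delta^2(1-4^{-3L})/3. \tag{4}$$

These identities remain true after conditioning on any exogenous noise other than the masks.

**The relay.** Choose a directed path $Y\to W_1\to\cdots\to W_\ell\to Z$ in $G$ with $W_1$ mutable. The *relay value* of a mutable $W_j$ is its own value. A stable $W_j$ stores a copy of the relay value of $W_{j-1}$. Vertex $Z$ reads the relay value $B\in[k]$ of $W_\ell$ and computes $\alpha:=\mathbb 1\{J\in\{0,B\}\}$, without storing it.

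Under $do(\boldsymbol x_M)$, all relay values are constant. There is also an environment $e^*$ in which $B=J$ whenever $J\neq0$: set $W_1=\max(J,1)$, and let later mutable vertices on the path copy the relay value.

**The bulletin.** Write $A=g_Y$. When $A$ is a basis, its *keys* are $K_i:=P_{A,i,0}$. Vertex $Z$ can read every existing key from the record. If $A$ is a basis and all its keys exist, $Z$ *transmits* with probability

$$\varphi(A)\,2^{-n(n-|\mathrm{Top}(A)|)}. \tag{5}$$

Otherwise it does not transmit. Independently, it decides to *withhold* with probability $\theta:=4k/(k+1)^2$.

On transmission, it forms a message in $\mathbb F_2^{n+1}$ with coordinates $0,\dots,n$:

- Coordinate $0$ is $\alpha$.
- Unless $Z$ withholds, coordinate $i$ is $I+K_i[0]$ for each negative $i$.
- All remaining coordinates are zero.

The *ciphertext* is this message plus the sum of the positive keys. The *bulletin* consists of $\xi$, $A$, the two decisions, and the ciphertext if there is one. Vertex $Z$ stores the bulletin, and every other vertex of $\Delta$ copies it from a parent in $\Delta$.

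The value of a stable covariate consists of its items and, where applicable, its relay value and bulletin. This defines the model, and its circuits can be built in polynomial time.

### B.3 PROOF FOR THM. 3.2: PRESCRIBED RISKS

Let $\Gamma$ collect all guesses and the noise used for $Z$'s two decisions. It is independent of $J$, $\xi$ and the masks.

Given $\Gamma$, the items observed by $T$ are fixed sums of independent uniform pads. Say that $T$ *knows* an existing key if that key is in the linear span of these sums. This can be decided from the labels in $\mathbf X_T$. Different keys involve disjoint sets of pads. Hence, given $\Gamma$ and the observed items, the unknown keys are independent and uniform.

Say that $T$ *matches* if $g_Y$ is a basis, all its keys exist, and $T$ knows exactly the positive keys.

**Lemma B.1** (Matching). *Suppose $g_Y$ is the basis $A$. Then $T$ matches if and only if $\beta(T)=A$ and $g_u=A$ for every $u\in\mathrm{Top}(A)$.*

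*Proof.* Both conditions imply that all keys exist, so assume this. Fix $i$, and suppose that $T$ agrees with $A$ on $v_1,\dots,v_{i-1}$. Then $T$ observes exactly the collider occurrences in the interior of $\omega_i$. Neither $Y$ nor $v_i$ occurs in that interior. Write $P_j:=P_{A,i,j}$, so that $K_i=P_0$. There are three cases.

**1.** All pads of $\omega_i$ exist. Then $T$ sees every sum $P_{j-1}+P_j$, and it sees the item $P_{r_i}$ exactly when $v_i\in T$. Every combination of the sums involves an even number of pads. So $T$ knows $K_i$ if and only if $v_i\in T$.

**2.** Some pad is missing, the first being $P_j$ with $j\ge1$, and $i$ is positive. The only observed items involving $P_0,\dots,P_{j-1}$ are consecutive sums of these pads. So $T$ does not know $K_i$.

**3.** The first missing pad is $P_j$, and $i$ is negative. Then $T$ sees the same consecutive sums and also $P_{j-1}$. So it knows $K_i$.

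Thus key $i$ has the status required for a match exactly when all pads of $\omega_i$ exist and $T$ agrees with $A$ at $v_i$. By induction on $i$, a match occurs exactly when all pads of $A$ exist and $T\cap D(A)=A$. All pads exist exactly when every top has guessed $A$. Eq. 3 finishes the proof. $\square$

Lemma B.1 and Eq. 5 give, with $A=\beta(T)$,

$$\begin{aligned}\pi_T&:=P(T\text{ matches and }Z\text{ transmits})\\&=2^{-n}\cdot2^{-n|\mathrm{Top}(A)|}\cdot\varphi(A)\,2^{-n(n-|\mathrm{Top}(A)|)}=2^{-n(n+1)}\varphi(A).\end{aligned} \tag{6}$$

*Proof of Thm. 3.2.* Put $\rho_0:=k/(k+1)^2$ and $\rho:=\rho_0+\nu$. Since $\nu\le1/(12k^2)$ and $1/k-\rho_0\ge1/(2k^2)$, we have $0<\rho\le1/k$.

**Uninformed subsets.** Under $do(\boldsymbol x_M)$, an uninformed $\mathbf X_T$ is independent of $(J,\xi)$. By Eq. 4, $f_T=1/(k+1)$. Its risk is $\rho_0+1+\nu$ in every environment.

**The predictor of an informed subset.** Now $T$ sees the bulletin, and hence $\xi$. Distinguish three states:

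- *Blind:* there is no transmission, or some positive key is unknown.
- *Alarm:* there is a transmission, all positive keys are known, and either $Z$ withholds or no negative key is known.
- *Truth:* there is a transmission, all positive keys and some negative key are known, and $Z$ does not withhold.

The state is a function of $\Gamma$, and can also be read from $\mathbf X_T$.

Work under $do(\boldsymbol x_M)$ and condition on $\Gamma$. Only the ciphertext can carry information about $J$. In the blind state, it is absent or is masked by an independent uniform key. In the alarm state, $T$ recovers $\alpha$, and the other message coordinates are zero or independent uniform bits. In the truth state, $T$ recovers $I$. Since $B$ is constant, $\mathbb E[I|\alpha]=\alpha/2$.

Together with Eq. 4, this shows that $\mathbb E[Y|\mathbf X_T,\Gamma,do(\boldsymbol x_M)]$ equals

$$\xi+\begin{cases}1/(k+1),&\text{blind},\\ \alpha/2,&\text{alarm},\\ I,&\text{truth}.\end{cases} \tag{7}$$

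This is a function of $\mathbf X_T$, so it equals $f_T$. The identity holds for every $\boldsymbol x_M$ and every value of the noise of $Y$ and $\mathbf X_S$. It therefore holds pointwise in every environment.

**The worst environment.** Define a function of $(\Gamma,J)$ by

$$\zeta:=\begin{cases}I-1/(k+1),&\text{blind},\\ I-1/2,&\text{alarm},\\ 0,&\text{truth}.\end{cases}$$

By Eq. 7, we have $Y-f_T=\zeta+\eta$, except in the alarm state with $\alpha=0$. In that case $I=0$ and the residual is $\eta$. Since $|\eta|<1/4$, we then have $\eta^2\le(\eta-1/2)^2$. Thus

$$(Y-f_T)^2\le(\zeta+\eta)^2$$

in every environment. Equality holds in $e^*$, where $\alpha=1$ always. The law of $\zeta$ does not depend on the environment, so Eq. 4 gives $R(T)=\mathbb E[\zeta^2]+\nu$.

**Cancellation.** We partition the values of $\Gamma$ into three events.

1. $T$ is blind. The conditional mean of $\zeta^2$ is $\rho_0$.
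2. $Z$ transmits, and $T$ knows all positive keys and some negative key. Withholding is independent of this event, so the conditional mean is $\theta/4=\rho_0$.
3. $Z$ transmits and $T$ matches. The conditional mean is $1/4$.

Therefore $R(T)=\rho+(1/4-\rho_0)\pi_T$. Substituting Eq. 6 gives Eq. 2. $\square$

### B.4 PROOF FOR PROP. 3.3: FAITHFULNESS

*Proof.* Add a second layer of items on the whole graph $G$, using fresh noise. Each vertex guesses a uniform sequence of at most $2d$ vertices. If the sequence is a walk, the vertex draws a one-bit pad for each segment of which it is the top. These pads are labeled by the walk and routed by the rules for a positive test.

The new items of $Y$ go into its record. Mutable variables hold theirs in the additional bits. An environment may fill those bits arbitrarily, so stable vertices discard malformed items and truncate to a fixed polynomial length.

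Under $do(\boldsymbol x_M)$, the second layer is independent of the first, so Eq. 7 is unchanged. Eq. 4 holds with the new record length. The rest of Sec. B.3 applies as written.

Now take any environment in which mutable vertices follow the second-layer rules and draw their $[k]$-coordinates independently. The two layers and the masks are independent, so conditional mutual information is additive over them. It suffices to show that the second layer is faithful.

Suppose $u$ and $v$ are $d$-connected given $Q$. Take a shortest $Q$-open walk between them. It has at most $2d$ vertices, and neither endpoint occurs in its interior. Consider two outcomes in which every vertex guesses this walk: all pads are $0$ in the first, and all are $1$ in the second. Both have positive probability. They give the same values on $Q$, whose vertices occur only as colliders.

If $u$ and $v$ were independent given $Q$, then these values on $Q$ could occur together with the first outcome's value at $u$ and the second outcome's value at $v$. The first pad would then be $0$, the last would be $1$, and all consecutive sums would be $0$. This is impossible. Dependence for $d$-connected sets follows from dependence for a $d$-connected pair of their members. $\square$

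## C APPENDIX FOR SEC. 3.2: LOWER BOUNDS FOR SELECTION

### C.1 PROOF FOR THM. 3.4: REDUCTION ON EVERY GRAPH

*Proof.* Identify subsets of $S$ with vectors in $\mathbb F_2^n$. Draw a uniform affine map $\psi:\mathbb F_2^n\to\mathbb F_2^m$. Apply Thm. 3.2 with $k=2$ and

$$\varphi(A):=1-F(\psi(A)).$$

Part i) follows from Eq. 2 and Lemma 3.1.

Suppose $F(z)=1$, and let $V$ count the informed bases $A$ with $\psi(A)=z$. By Lemma 3.1, $\mathbb E V\ge2^{-m}N_G/2\ge4$. The values of $\psi$ are pairwise independent, so $\mathrm{Var}(V)\le\mathbb EV$. Chebyshev's inequality gives $P(V=0)\le1/4$.

When $V>0$, the minimum risk is $\rho$, and every non-optimal subset has risk at least $\rho+\gamma$. Each optimal $T$ satisfies $F(\psi(\beta(T)))=1$. This proves ii).

For approximation, take $k=2^{n(n+1)+s+6}$. Then $\gamma\ge2^{-n(n+1)}/36$ and $\rho\le1/k$, so $\gamma>2^s\rho$. When $V>0$, every $2^s$-optimal subset is therefore optimal. $\square$

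### C.2 PROOF FOR THM. 3.6: OPTIMALITY OF THE SEARCH

*Proof.* Suppose such an algorithm exists, and assume without loss of generality that $\varepsilon<1$. Write $N_t:=N_{G_t}$, and choose $\kappa\ge1$ with $\log N_{t+1}\le\kappa\log N_t$ for all large $t$. Let $F$ be a $q$-CNF formula on $m$ variables, with $q$ fixed and $m$ large.

Find the first $t$ with $N_{t+1}>2^{m/2}$. To do so, list the bases of $G_1,G_2,\dots$, stopping as soon as one list exceeds this size. Then $t\to\infty$ as $m\to\infty$, and

$$\frac m{2\kappa}\le\log N_t\le\frac m2.$$

Regularity gives $\log t=o(m)$. Hence $G_t$ has size $2^{o(m)}$, and this step takes time $2^{m/2+o(m)}$.

Put $m':=\lfloor\log N_t\rfloor-3$. For each assignment to the first $m-m'$ variables, apply Thm. 3.4 on $G_t$ to the restricted formula. Run the algorithm, answering its oracle calls by part i). Decode its output and check whether it satisfies $F$. The total time for these runs is

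$$2^{m-m'}N_t^{1-\varepsilon}\,2^{o(m)}\le2^{(1-\varepsilon/(2\kappa))m+o(m)}.$$

An unsatisfiable formula is never accepted. A satisfiable one is accepted with probability at least $(3/4)(2/3)=1/2$, which repetition amplifies. The saving in the exponent does not depend on $q$, contradicting assumption 2.1.

For approximation, use $s=d^c$, and for faithfulness, use Prop. 3.3. The instances still have size $2^{o(m)}$, so the same argument applies. $\square$

## D APPENDIX FOR SEC. 3.3: COMPLEXITY ANALYSIS

*Proof of Thm. 3.7.* Vertices outside $Y$'s component affect neither count, so assume $G_S$ is connected. The one-vertex case is immediate.

**1. $C_G\le N_G$.** Consider a node of the decision tree of Alg. 1 at which membership in $T$ has been decided on $D$. Define an undirected graph $H$ on $\{Y\}\cup(S\setminus D)$. Two vertices are adjacent when an open walk with interior in $D$ joins them. Let $c(H)$ count the connected sets of $H$ that contain $Y$. At the root $c(H)=C_G$. At a leaf $Y$ is isolated, so $c(H)=1$.

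Let $v$ be the next vertex. Let $H_{\rm in}$ and $H_{\rm out}$ be the graphs after the answers $v\in T$ and $v\notin T$. Both contain $H-v$.

Call a neighbor of $v$ a *tail neighbor* if some walk witnessing the adjacency has its edge at $v$ pointing out of $v$. Concatenating walks at $v$ shows two things. In $H_{\rm out}$, a tail neighbor is adjacent to every other neighbor of $v$. In $H_{\rm in}$, any two non-tail neighbors are adjacent.

Take a vertex set $U$ with $Y\in U$ and $v\notin U$. If $U$ is connected in $H$, it is connected in both new graphs. If $U\cup\{v\}$ is connected in $H$, then $U$ is connected in $H_{\rm out}$ when it contains a tail neighbor, and in $H_{\rm in}$ otherwise. Summing over $U$ gives

$$c(H)\le c(H_{\rm in})+c(H_{\rm out}).$$

The decision tree therefore has at least $C_G$ leaves.

**2. $N_G\le2^bC_G$.** Fix $T$. A vertex of $S$ of degree one *blocks* if it is in $T$. One of degree two *blocks* if the walk crossing it from one neighbor to the other is not $T$-open. No other vertex blocks. For a vertex of degree at most two, whether it blocks determines whether it is in $T$.

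Let $U$ consist of $Y$ and the non-blocking vertices of $D(T)$. An open walk that continues after entering a blocking vertex must return at once to the vertex it came from. Deleting these detours from the exploration walks to members of $U$ shows that $U$ is connected.

The set $U$, together with the restriction of $T$ to the $b$ vertices of degree at least three, determines every answer given to Alg. 1. Hence there are at most $2^bC_G$ leaves.

**3. $2^b\le C_G^4$.** Theorem 1 of Bankevich & Karpov (2011) states that a connected graph with at least two vertices, of which $s$ have degree different from two, has a spanning tree with at least $(s-2)/4+2$ leaves. Here $s\ge b$, so at least $b/4$ leaves differ from $Y$. Deleting any subset of them leaves a connected set containing $Y$. Thus $C_G\ge2^{b/4}$.

**4. Trees.** Root the skeleton at $Y$. For $v\ne Y$ with tree predecessor $u$, let $n_v$ count the bases of the graph formed by $u$ and the subtree at $v$, with $u$ as target. A subtree can be entered through only one edge. It is therefore either unexplored or explored exactly as in its own subproblem. We claim that

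$$n_v=1+\prod_wn_w, \tag{8}$$

where $w$ ranges over the tree successors of $v$.

Suppose $v\to u$. If $v\in T$, no successor is entered. Otherwise all are entered. This gives Eq. 8.

Suppose $u\to v$. Let $a$ be the product of $n_w$ over successors with $w\to v$, and let $a'$ be the product over those with $v\to w$.

- If $v\in T$, only the first group is entered, giving $a$ bases.
- If $v\notin T$, the second group is entered. The first is entered exactly when a walk returns from the second. This happens exactly when $T$ contains a descendant of $v$, or equivalently when the basis within the second group is nonempty. This gives $1+(a'-1)a$ bases.

The total is $1+aa'$, which proves Eq. 8.

The number of subsets of the subtree at $v$ that are either empty, or connected and containing $v$, obeys the same recursion. Multiplying over the neighbors of $Y$ gives $N_G=C_G$. $\square$
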